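# Distributed Online Convex Optimization with Unequal Compression: Minimax Regret and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed online convex optimization (D-OCO) with compressed communication, the best known regret bounds are $O(\sqrt{T/\delta})$ for convex losses and $O(\delta^{-1}\log T)$ for strongly convex losses, where $\delta$ is a compression ratio common to all links. We ask what happens when uplink $i$ has its own ratio $\delta_i$ and the downlink has ratio $\delta_0$. The minimax regret is governed by

$$\Lambda=\frac1{\delta_0}+\frac1{n^2}\sum_{i\sim j}\frac1{\max\{\delta_i,\delta_j\}},$$

where the sum runs over ordered pairs of learners whose compressors may be dependent, including $i=j$. First, we give a black-box method that uses no blocks and no randomness of its own. Under worst-case dependence, it attains $\Lambda$ up to a factor $O(\log n)$. Second, we prove lower bounds of $\Omega(\sqrt{\Lambda T})$ and $\Omega(\Lambda\log T)$. Third, we match both up to absolute constants, by debiasing arbitrary contractive compressors in a way that also controls their correlation. The improvement over the previous bounds can be a factor of order $n$ for convex losses and $n^2$ for strongly convex losses. The upper bounds extend to constrained non-smooth stochastic optimization.

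## 1 Introduction

D-OCO models $n$ learners that train one model on streaming data through a central server. In round $t\in[T]$, they play a common decision $w^t$ from a convex set $\mathcal W\subseteq\mathbb R^d$, and learner $i$ receives a convex loss $f_i^t$. Writing $f^t=\frac1n\sum_i f_i^t$, their goal is to minimize

$$R_T=\sum_{t=1}^T f^t(w^t)-\min_{u\in\mathcal W}\sum_{t=1}^T f^t(u).$$

Yang, Li and Zhang (2026) introduced the version of this game in which every message passes through a $\delta$-contractive compressor. Their first method, D-FTCL, combines error feedback (EF) with Follow-the-Regularized-Leader (FTRL). Their second, D-FTFCL, adds blocks of $\lceil1/\delta\rceil$ rounds and attains regret $O(\sqrt{T/\delta})$ and $O(\delta^{-1}\log T)$. They also give lower bounds of the same orders.

These bounds do not involve $n$. When the links differ, they must be applied with the smallest ratio $\delta_{\min}=\min_{0\le i\le n}\delta_i$, so one poor uplink costs as much as $n$ of them. Yet its owner holds only a $1/n$ share of the loss. This raises a question: *how much regret does each link actually cause?*

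Retuning D-FTCL does not answer it. Consider one uplink with ratio $n^{-2}$ and all other links exact. The existing guarantee is $O(n\sqrt T)$, and we show that D-FTCL suffers $\Omega(\sqrt{nT})$ for every learning rate. The minimax regret is $\Theta(\sqrt T)$.

We first develop Distributed Follow-the-Anchored-Leader (D-FTAL). Each link keeps an anchor point and applies EF to the gradient corrected by a pull towards that anchor. The correction gives an inequality that can be added across links without loss. The resulting regret is $O(\sqrt{\Gamma T})$ for convex losses and $O(\Gamma\log T)$ for strongly convex losses, where

$$\Gamma=\Big(\frac1n\sum_{i=1}^n\sqrt{1/\delta_i+1/\delta_0}\Big)^2 .$$

We then prove lower bounds with $\Lambda$ in place of $\Gamma$, and attain them with Distributed Follow-the-Debiased-Leader (D-FTDL). Two cases describe the answer.

- **Arbitrarily dependent compressors.** With the uplinks ordered as $\delta_{(1)}\le\dots\le\delta_{(n)}$,
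$$\Lambda=\frac1{\delta_0}+\frac1{n^2}\sum_{k=1}^n\frac{2k-1}{\delta_{(k)}} .$$
The uplink term is the expected inverse ratio of the *faster* of two random learners. In particular, the slowest uplink has weight $1/n^2$.

- **Independent compressors**, which include deterministic ones such as Top-$k$ and scaled sign. Here $\Lambda=1/\delta_0+n^{-2}\sum_i1/\delta_i$. Even for equal uplinks, this replaces the uplink cost $1/\delta$ by $1/(n\delta)$.

## 2 Related Work

### 2.1 Distributed Offline Optimization

EF is due to Seide et al. (2014), and Karimireddy et al. (2019) analyze it for general contractive compressors through a virtual iterate, as we do. Islamov et al. (2025) treat non-smooth problems with bidirectional compression. Gao et al. (2025) combine EF with dual averaging for composite problems. Huang et al. (2022) obtain lower bounds from compressors that share their randomness, an idea we reuse.

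For smooth objectives and unbiased compressors, He et al. (2023) show the value of independence, and Tyurin et al. (2024) allow unequal communication speeds. Biased compressors have been debiased by random rotations (Vargaftik et al., 2021) and by multilevel Monte Carlo (Zukerman et al., 2025). Our encoding also uses rotations. Its new feature is a bound on the correlation between different learners' estimates under any joint law of the compressors.

The anchors of D-FTAL resemble the local models of elastic averaging (Zhang et al., 2015) and the weighted iterate averaging of Mishchenko et al. (2020). The identity behind Lemma 4.1 is familiar from passivity arguments in control over delayed links (Anderson and Spong, 1989).

### 2.2 Distributed Online Convex Optimization

The closest work is Yang, Li and Zhang (2026), whose model we adopt. Compressed decentralized online optimization is studied by Yang et al. (2026a), Zhou et al. (2026) and Yang et al. (2026b), in each case with a single compression ratio. Hsieh et al. (2022) study multi-agent online optimization with delayed, uncompressed gradients. Holding a hidden sign fixed over a block to prove a lower bound goes back to Weinberger and Ordentlich (2002). We know of no earlier minimax characterization for unequal ratios.

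## 3 Preliminaries

We write $g_i^t$ for a subgradient of $f_i^t$ at $w^t$, $g^t=\frac1n\sum_i g_i^t$, and $\Pi$ for the Euclidean projection onto $\mathcal W$.

**Assumption 3.1 (convexity).** Every $f_i^t$ is convex on $\mathcal W$.

**Assumption 3.2 (strong convexity).** Every $f_i^t$ is $\mu$-strongly convex on $\mathcal W$.

**Assumption 3.3 (bounded gradients).** At every point of $\mathcal W$, the subgradient returned for $f_i^t$ has norm at most $G$.

**Assumption 3.4 (bounded domain).** $\mathcal W$ is closed and convex, contains $0$, and has diameter at most $D$.

**Assumption 3.5 (communication protocol).** The decision $w^t$ is a function of earlier broadcasts and public randomness. After observing its loss, learner $i$ sends one vector through link $i$. The server then broadcasts one vector through link $0$. Each sender sees the output of its own compressor.

**Definition 3.6 (compressors).** In round $t$, link $i\in\{0,\dots,n\}$ maps $x$ to $\mathcal C_i(x)=\mathcal C_i(x;\omega_i^t)$, where
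$$\mathbb E\|\mathcal C_i(x)-x\|^2\le(1-\delta_i)\|x\|^2\quad\text{for all }x,\qquad \delta_i\in(0,1].$$
The seed vector $(\omega_0^t,\dots,\omega_n^t)$ is drawn afresh in each round from a fixed law. It is independent of the past, of the current losses and of the algorithm's randomness.

**Assumption 3.7 (dependence).** The learners are partitioned into groups. Uplink seeds of different groups are independent, and are otherwise arbitrarily dependent. We write $i\sim j$ if $i$ and $j$ are in the same group, and define
$$\Lambda_\uparrow=\frac1{n^2}\sum_{i\sim j}\frac1{\max\{\delta_i,\delta_j\}},\qquad \Lambda=\frac1{\delta_0}+\Lambda_\uparrow .$$

Taking a single group imposes no restriction. Assumptions 3.3–3.5 and 3.7 hold throughout. Losses are fixed in advance unless we say that the adversary is *adaptive*. An adaptive adversary chooses the losses of round $t$ from everything that happened in earlier rounds, including the seeds.

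We use the standard FTRL bound.

**Lemma 3.8** (Shalev-Shwartz, 2012, Theorem 2.11). Let $x\in\mathcal W$, $\lambda>0$ and $y^t=\Pi(x-\lambda^{-1}\sum_{k<t}b^k)$. For all $u\in\mathcal W$,
$$\sum_{t}\langle b^t,y^t-u\rangle\le\frac\lambda2\|u-x\|^2+\frac1\lambda\sum_t\|b^t\|^2 .$$

## 4 Main Results

We begin with the black-box method, continue with the lower bounds, and then close the remaining gap.

### 4.1 Follow-the-Anchored-Leader

In D-FTCL, a learner with ratio $\delta$ adds up to order $G/(n\delta)$ to the error in the cumulative gradient. The regret multiplies this error by the *global* gradient, so the slow learner's share $1/n$ enters linearly. We want it to enter quadratically.

To this end, both ends of a link keep an anchor $z^t$. Given a weight $c>0$, an input $g^t$ and the decision $w^t$, the link starts from $z^1=x$ and $e^1=0$ and performs

$$
\begin{aligned}
m^t&=c\,(w^t-z^t), & v^t&=\mathcal C(e^t+g^t-m^t),\\
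e^{t+1}&=e^t+g^t-m^t-v^t,\qquad & z^{t+1}&=z^t-\frac{\delta}{4c}\,v^t .
\end{aligned}\tag{1}
$$

Only $v^t$ is transmitted. The receiver can compute $m^t$ and uses it in place of $g^t$.

**Lemma 4.1.** Suppose that $g^t$ and $w^t$ are square integrable and are determined before the seed of round $t$ is drawn. There is a random variable $Z$ with $\mathbb EZ\le0$ such that, simultaneously for all $u$,
$$\sum_{t=1}^N\langle g^t-m^t,w^t-u\rangle\le\frac{2c}{\delta}\|u-x\|^2+\frac1{2c}\sum_{t=1}^N\big(\|g^t\|^2-\|m^t\|^2\big)+Z .$$

The negative term is what allows links to be composed. When $m^t$ is passed to the next link, that term pays for the next link's positive one.

**Algorithm 1: D-FTAL**

*Input:* start $x\in\mathcal W$ and $\lambda>0$. Set $r_i=\sqrt{1/\delta_i+1/\delta_0}$ and $c_i=\lambda/(4r_i\sqrt\Gamma)$ for $i\in[n]$, and set $c_0=\frac1n\sum_{i=1}^nc_i$. In each round $t$:

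1. All learners play $w^t=\Pi(z_0^t)$, the projection of the downlink anchor.
2. Learner $i$ performs (1) on link $i$, with weight $c_i$ and input $g_i^t$.
3. The server performs (1) on link $0$, with weight $c_0$ and input $g_0^t=\frac1n\sum_{i=1}^nm_i^t$.

For strongly convex losses we use doubling epochs, in the spirit of Hazan and Kale (2014). Epoch $k=0,1,\dots$ lasts $2^k$ rounds and restarts the method with $\lambda_k=\mu2^{k-1}$. Its start $x_k$ is the average decision of the preceding epoch, with $x_0=0$. We call this the *restarted* method.

**Theorem 4.2.** Under Assumption 3.1, D-FTAL with $x=0$ and $\lambda=2G\sqrt{\Gamma T}/D$ satisfies, even against an adaptive adversary,
$$\mathbb ER_T\le2DG\sqrt{\Gamma T}.$$

**Theorem 4.3.** Under Assumption 3.2, restarted D-FTAL satisfies
$$\mathbb ER_T\le5\mu^{-1}G^2\,\Gamma\log_2(2T).$$

**Remark.** With all ratios equal to $\delta$, we have $\Gamma=2/\delta$. Thus D-FTAL recovers the rates of D-FTFCL without blocks.

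The following example has $\Gamma=O(1)$, and shows that a change of algorithm is needed.

**Proposition 4.4.** Let $n\ge2$, $\mathcal W=[-1,1]$, $G=1$ and $\delta_1=n^{-2}$, with all other links exact. Let $T\ge144n^5$ be a multiple of $8n^2$. There is a compressor for link 1 such that, for every learning rate, D-FTCL has $\mathbb ER_T\ge\frac38\sqrt{nT}$ on some sequence of linear losses.

### 4.2 Lower Bounds

Our hard compressors are erasure channels, and all uplinks of a group use one common coin. Learners in a group with comparable ratios can therefore hide a sign together. We give each such set of learners its own hidden signs and handle the random waiting times directly.

The bounds apply to every algorithm obeying Assumption 3.5. The algorithm may know the compressors and may encode its information in any way.

**Theorem 4.5.** For any ratios and groups, there are compressors with the following property. Let $\mathcal W$ be the centered ball of diameter $D$ and let $T\ge1/\delta_{\min}$. Every algorithm suffers
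$$\mathbb ER_T\ge\frac{DG\sqrt{\Lambda T}}{38}$$

(a) on some fixed sequence of convex losses, if $d\ge nT$;

(b) against an adaptive adversary with linear losses, in every dimension $d\ge1$.

**Theorem 4.6.** With the same compressors, let $\mathcal W$ be the centered ball of diameter $G/\mu$ and let $d\ge nT$. For every algorithm there is a fixed sequence of $\mu$-strongly convex losses such that
$$\mathbb ER_T\ge\frac{G^2\Lambda\ln(1+\delta_{\min}T)}{6000\,\mu}.$$

**Remark.** For a single group, $\Lambda\le\Gamma\le(2+\ln n)\Lambda$, and the logarithmic gap can occur (Appendix A). D-FTAL is therefore nearly optimal under worst-case dependence. With many groups the gap can be as large as order $n$. We now remove it in all cases.

### 4.3 Our Improved Algorithm

A natural plan is to turn each uplink into an unbiased estimator. Unbiasedness alone is not enough. Consider the contractive compressors
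$$\mathcal C_i(x)=\big(\delta_i+\zeta\sqrt{\delta_i(1-\delta_i)}\big)x,$$
where $\zeta$ is a common random sign. Dividing by $\delta_i$ removes the bias. For equal inputs, however, the standard deviations add, even after random rotations, which leads back to $\Gamma$.

The obstacle is that the gain of a link can be negative. We therefore build estimators whose gain has bounded mean absolute value.

**Lemma 4.7.** Using public randomness, a vector $g$ with $\|g\|\le G$ can be sent in one use of a $\delta$-contractive link $\mathcal C(\cdot\,;\omega)$ so that the receiver's estimate $\hat g$ satisfies
$$\mathbb E[\hat g\mid\omega]=\phi(\omega)\,g,\qquad \mathbb E\|\hat g\|^2\le 24G^2/\delta .$$
The gain $\phi$ does not depend on $g$ and satisfies
$$\mathbb E\phi=1,\qquad \mathbb E|\phi|\le3,\qquad|\phi|\le2/\delta .$$

The decoder uses only whether the output is zero and, if it is not, the line that it spans. It therefore ignores both sign and scale. For two links, the last two inequalities give
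$$\mathbb E|\phi_i\phi_j|\le6/\max\{\delta_i,\delta_j\}$$
under any joint law. This is the source of the pairwise formula.

The server must still forward a noisy stream through the downlink. It first averages the stream over about $1/\delta_0$ rounds, which makes the two costs add.

**Algorithm 2: D-FTDL**

*Input:* start $x\in\mathcal W$ and $\lambda>0$. Set $h^1=e^1=0$. In each round $t$:

1. All learners play $w^t=\Pi\big(x-\lambda^{-1}\sum_{k<t}s^k\big)$.
2. Learner $i$ sends $g_i^t$ by Lemma 4.7, using fresh randomness that is independent across learners. The server averages the estimates to obtain $\hat g^t$.
3. The server broadcasts $s^t=\mathcal C_0(e^t+h^t)$ and sets
$$e^{t+1}=e^t+h^t-s^t,\qquad h^{t+1}=(1-\delta_0)h^t+\delta_0\hat g^t .$$

**Theorem 4.8.** Under Assumption 3.1, D-FTDL with $x=0$ and $\lambda=G\sqrt{70\Lambda T}/D$ satisfies, even against an adaptive adversary,
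$$\mathbb ER_T\le14DG\sqrt{\Lambda T}.$$

**Theorem 4.9.** Under Assumption 3.2, restarted D-FTDL satisfies
$$\mathbb ER_T\le71\mu^{-1}G^2\Lambda\log_2(2T).$$

**Remark.** In the settings of Theorems 4.5 and 4.6, the minimax regret for the worst compressors with given ratios and groups is therefore
$$\Theta\big(DG\sqrt{\Lambda T}\big)\ \text{ for }T\ge\delta_{\min}^{-1},\qquad \Theta\big(\mu^{-1}G^2\Lambda\log(2T)\big)\ \text{ for }T\ge\delta_{\min}^{-2}.$$
For example, let $m$ uplinks have ratio $\delta$ and let all other links be exact. The convex rate is $\sqrt T\,(1+\frac{m}{n\sqrt\delta})$ for one group and $\sqrt T\,(1+\frac{\sqrt m}{n\sqrt\delta})$ for independent compressors. With equal ratios and one group, we recover the rates of Yang, Li and Zhang (2026).

**Remark.** D-FTDL needs public random rotations and two scalar statistics of each uplink compressor. It does not need their joint law. D-FTAL needs only the ratios and costs $O(d)$ per link and round, apart from compression and projection.

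## 5 Application to Distributed Stochastic Convex Optimization

Consider minimizing $f=\frac1n\sum_if_i$ over $\mathcal W$, with minimum value $f^\star$. At any query point, learner $i$ can draw an unbiased stochastic subgradient of $f_i$ with norm at most $G$. We run D-FTDL for $T$ rounds on these vectors.

**Theorem 5.1.** If the $f_i$ are convex, the parameters of Theorem 4.8 give an average decision $\bar w$ with
$$\mathbb Ef(\bar w)-f^\star\le9DG\sqrt{\Lambda/T}.$$
If they are $\mu$-strongly convex, use the restarted method with $\lambda_k=\mu2^{k-2}$. The average $\bar w$ of the last complete epoch satisfies
$$\mathbb Ef(\bar w)-f^\star\le1120\,G^2\Lambda/(\mu T).$$

**Remark.** This replaces $1/\delta_{\min}$ in the offline rates of Yang, Li and Zhang (2026) by $\Lambda\le2/\delta_{\min}$. We do not claim an offline lower bound.

## 6 Conclusion and Future Work

We have determined how the minimax regret of D-OCO depends on the ratio of each link, for any partition of the uplinks into independent groups. The slowest uplink matters far less than the existing bounds suggest.

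Two questions remain. Our lower bounds for fixed loss sequences use high dimension, so they do not settle that case for small $d$. We also do not know whether a black-box method without public randomness can attain $\Lambda$.

## A Additional Discussion of $\Lambda$ and $\Gamma$

Suppose that there is one group. Since $r_ir_j\ge1/\delta_0+1/\max\{\delta_i,\delta_j\}$, we have $\Gamma\ge\Lambda$. In the other direction, Cauchy–Schwarz gives
$$\Big(\frac1n\sum_k\delta_{(k)}^{-1/2}\Big)^2\le\Lambda_\uparrow\sum_{k=1}^n\frac1{2k-1}\le(1+\ln n)\Lambda_\uparrow .$$
Hence
$$\Gamma\le\Big(\delta_0^{-1/2}+\sqrt{(1+\ln n)\Lambda_\uparrow}\Big)^2\le(2+\ln n)\Lambda .$$
For $\delta_0=1$ and $\delta_i=i^2/n^2$, we have $\Lambda=\Theta(\log n)$ and $\Gamma=\Theta(\log^2n)$.

## B Proof of Theorems

We show that each method, run for $N$ rounds from $x$, satisfies
$$\mathbb E\sum_{t=1}^N\langle g^t,w^t-u\rangle\le\frac\lambda2\|u-x\|^2+\frac{AN}\lambda\qquad\text{for every fixed }u\in\mathcal W,\tag{2}$$
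for a suitable constant $A$. The proofs of (2) use only that the $g_i^t$ have norm at most $G$ and are determined before the communication randomness of round $t$ is drawn.

### B.1 Proof of Theorem 4.2

Every compressor input in round $t$ is determined before the seeds of that round. For the server, this holds because $m_i^t$ depends only on earlier messages. All variables are square integrable by induction on $t$, so Lemma 4.1 applies to every link.

Add the inequality for link $0$ to the average of the inequalities for links $1,\dots,n$. Since $g_0^t=\frac1n\sum_{i=1}^nm_i^t$, the left-hand side is
$$\sum_t\langle g^t-m_0^t,w^t-u\rangle\ge\sum_t\langle g^t,w^t-u\rangle .$$
The inequality holds because $w^t=\Pi(z_0^t)$ implies $\langle w^t-z_0^t,w^t-u\rangle\le0$ for $u\in\mathcal W$.

On the right-hand side, Cauchy–Schwarz gives
$$\frac{\|g_0^t\|^2}{c_0}\le\frac1n\sum_{i=1}^n\frac{\|m_i^t\|^2}{c_i},$$
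so the negative uplink terms absorb the positive downlink term. The remaining coefficients are
$$\frac1n\sum_{i=1}^n\frac{2c_i}{\delta_i}+\frac{2c_0}{\delta_0}=\frac2n\sum_{i=1}^nc_ir_i^2=\frac\lambda2,\qquad\frac1n\sum_{i=1}^n\frac1{2c_i}=\frac{2\Gamma}\lambda .$$
Therefore, simultaneously for all $u\in\mathcal W$,
$$\sum_{t=1}^N\langle g^t,w^t-u\rangle\le\frac\lambda2\|u-x\|^2+\frac{2\Gamma G^2N}{\lambda}+Z',\qquad\mathbb EZ'\le0 .$$
This proves (2) with $A=2\Gamma G^2$. Since $Z'$ does not depend on $u$, we may take $u$ to be the best decision in hindsight, even if it is random. Convexity and the choice of $\lambda$ finish the proof. ∎

### B.2 Proof of Theorem 4.3

The argument works for any method satisfying (2). Let $u$ minimize $\sum_tf^t$. Apply (2) to epoch $k$, conditionally on the past. By strong convexity, the expected regret of that epoch against $u$ is at most
$$\frac{\lambda_k}2\mathbb E\|u-x_k\|^2+\frac{2A}\mu-\frac\mu2\,\mathbb E\sum_{t\in\text{epoch }k}\|w^t-u\|^2 .$$
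For a complete epoch, Jensen's inequality and $\lambda_{k+1}=\mu2^k$ show that the subtracted term is at least $\frac{\lambda_{k+1}}2\mathbb E\|u-x_{k+1}\|^2$. For the last epoch we drop it. The sum over the at most $\log_2(2T)$ epochs then telescopes.

Adding the strong convexity inequalities at $0$ and $u$ gives $\mu\|u\|\le2G$. Thus
$$\mathbb ER_T\le\frac\mu4\|u\|^2+\frac{2A}\mu\log_2(2T)\le\frac{G^2+2A\log_2(2T)}\mu.\tag{3}$$
Substitute $A=2\Gamma G^2$ and use $\Gamma\ge1$. ∎

### B.3 Proof of Proposition 4.4

With an exact downlink, D-FTCL plays $w^t=\Pi(-\eta\sum_{k<t}v^k)$. Here $v^k$ is the average EF message, and $\eta>0$ is its learning rate up to a factor of two.

Let link 1 deliver its input with probability $\delta=n^{-2}$ and deliver $0$ otherwise. The sum of learner 1's messages is then always one of its earlier gradient prefix sums. Put $L=4/\delta$.

*Case 1: $\eta\le1/\sqrt{nT}$.* Let all gradients equal $1$. Then $w^t\ge-\eta(t-1)$, so
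$$R_T\ge\sum_t\big(1-(t-1)/\sqrt{nT}\big)_+\ge\tfrac12\sqrt{nT}.$$

*Case 2: $1/\sqrt{nT}<\eta\le1/L$.* Give all learners the same gradient $g^t$, alternating between $L$ copies of $+1$ and $L$ copies of $-1$. The prefix sums $S^t$ lie in $[0,L]$, so the projection is inactive. Hence $w^t=-\eta(S^{t-1}-e_1^t/n)$, where $e_1^t$ is learner 1's EF error.

Since $S^T=0$, every comparator has loss zero and $\sum_tg^tS^{t-1}=-T/2$. With $r=1-\delta$, we have $\mathbb Ee_1^t=\sum_{s<t}r^{t-s}g^s$. At position $k\in\{0,\dots,L-1\}$ of a constant run,
$$g^t\,\mathbb Ee_1^t\ge\sum_{j=1}^kr^j-\sum_{j>k}r^j=\frac r\delta(1-2r^k).$$
The average over $k$ is at least $\frac r\delta(1-\frac2{\delta L})\ge\frac38n^2$. Therefore $\mathbb ER_T\ge\frac38\eta nT\ge\frac38\sqrt{nT}$.

*Case 3: $\eta>1/L$.* Give learner 1 the zero loss, and let the other gradients alternate $+1,-1$. Every comparator has loss zero. With $p=(n-1)/n$, the algorithm loses $0$ in odd rounds and $p\min\{1,\eta p\}\ge1/(4L)$ in even rounds. Therefore $R_T\ge T/(32n^2)\ge\frac38\sqrt{nT}$. ∎

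### B.4 Proof of Theorem 4.5

**Compressors.** In each round, draw independent uniform variables on $[0,1]$, one for each group and one for the downlink. Link $i$ delivers its input if its variable is at most $\delta_i$, and delivers $0$ otherwise. These compressors satisfy Definition 3.6 and Assumption 3.7.

**Cells.** We partition the learners into cells $C$. Each cell has a weight $p_C=|C|/n$ and an integer length $L_C\le1/\delta_{\min}$, chosen so that
$$V:=\sum_Cp_C^2L_C\ge\Lambda/24.\tag{4}$$

If $1/\delta_0\ge\Lambda_\uparrow$, use the single cell $[n]$ with $L_C=\lfloor1/\delta_0\rfloor$, and associate it with the downlink variable. Then $V\ge\Lambda/4$.

Otherwise, a cell consists of the learners of one group with $2^k\le1/\delta_i<2^{k+1}$. It has length $2^k$ and is associated with its group's variable. If $p_k$ are the cell weights in one group, that group contributes to $\Lambda_\uparrow$ at most
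$$2\sum_{k,l}p_kp_l2^{\min\{k,l\}}=2\sum_{k,l}(p_k2^{k/2})(p_l2^{l/2})2^{-|k-l|/2}\le12\sum_kp_k^22^k .$$
The last step uses $ab\le(a^2+b^2)/2$ and $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$. Thus $V\ge\Lambda_\uparrow/12\ge\Lambda/24$.

**Hidden signs.** Call a round *open* for $C$ if the variable associated with $C$ is at most $1/L_C$. In any other round, the broadcast is zero in the first construction, and all messages from $C$ are zero in the second.

Suppose that a sign $\varepsilon$ enters only the losses of $C$, and only from round $s$ onward. Fix all other randomness. If none of the rounds $s,\dots,t-1$ is open for $C$, then $w^t$ does not depend on $\varepsilon$. Indeed, in the first construction these broadcasts are zero. In the second, induction over the rounds shows that the server and the learners outside $C$ observe the same data for both values of $\varepsilon$.

Divide time into blocks of $L_C$ rounds for cell $C$. Given a round, the earlier rounds of its block are all closed with probability at least $(1-1/L_C)^{L_C-1}\ge1/e$. Also $\frac12(|y-a|+|y+a|)\ge a$ for all real $y$ and $a\ge0$. So, if a uniform sign $\varepsilon$ is first used by $C$ in some block, then for every round $t$ of that block and every coordinate $j$,
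$$\mathbb E|w_j^t-a\varepsilon|\ge a/e.\tag{5}$$

**Part (a).** Give each pair $(C,b)$, with $b\le\lceil T/L_C\rceil\le2T/L_C$, its own coordinate and an independent uniform sign $\varepsilon_{C,b}$. At most $nT$ coordinates are needed. Define
$$u_{C,b}=\varepsilon_{C,b}\,\alpha\,p_CL_C,\qquad\alpha=\frac{D}{2\sqrt{2TV}},$$
and set all other coordinates of $u$ to zero. Then $\|u\|^2\le2T\alpha^2V=D^2/4$, so $u\in\mathcal W$.

In block $b$ of cell $C$, each learner of $C$ has loss $G|w_{C,b}-u_{C,b}|$. The comparator $u$ has loss zero. By (5) and (4),
$$\mathbb ER_T\ge\frac{TG\alpha V}e=\frac{DG\sqrt{TV}}{2\sqrt2\,e}\ge\frac{DG\sqrt{\Lambda T}}{38}.$$
Some fixed choice of signs attains at least this average.

**Part (b).** Each learner of $C$ has loss $G\varepsilon w_1$, where the cell's sign $\varepsilon$ is redrawn independently after each of its open rounds. The decision never depends on a sign currently in use, so the algorithm's expected loss is zero.

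Condition on the seeds, and let $K_C$ be the number of runs of cell $C$. Their lengths sum to $T$, so their squared lengths sum to at least $T^2/K_C$. Comparing with the better of the two endpoints of the first axis, Khintchine's inequality gives
$$\mathbb ER_T\ge\frac{DG}{2\sqrt2}\,\mathbb E\Big(\sum_C\frac{p_C^2T^2}{K_C}\Big)^{1/2}.$$
The expression inside the expectation is convex in $(K_C)$, since it is the Euclidean norm of a vector of nonnegative convex functions. Moreover, $\mathbb EK_C\le1+T/L_C\le2T/L_C$. Jensen's inequality yields
$$\mathbb ER_T\ge\tfrac14DG\sqrt{TV}\ge DG\sqrt{\Lambda T}/20 .\qquad∎$$

### B.5 Proof of Theorem 4.6

Use the cells, coordinates and signs of part (a). Put
$$\beta_C=\frac{p_CG}2,\qquad u_{C,b}=\varepsilon_{C,b}\frac{\beta_C}{2e\mu b}.$$
The part $u_C$ of $u$ belonging to cell $C$ satisfies $\mu\|u_C\|\le\beta_C/2$. Hence $\|u\|\le G/(4\mu)$ and $u\in\mathcal W$.

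Let $P_{C,b}$ be the projection onto the coordinates $(C,1),\dots,(C,b)$. In block $b$ of cell $C$, each learner of $C$ has loss
$$\frac G2\|P_{C,b}(w-u)\|+\frac\mu2\|w\|^2 .$$
This loss is $\mu$-strongly convex and has subgradients of norm at most $G$ on $\mathcal W$. The sign $\varepsilon_{C,b}$ first appears in block $b$.

Fix a round. For each cell, let $b$ be its current block and write $P=P_{C,b}$. Different cells use disjoint coordinates, so
$$f^t(w)-f^t(u)\ge\sum_C\Big[\beta_C\|P(w-u)\|+\frac\mu2\big(\|Pw\|^2-\|u_C\|^2\big)\Big].$$
We have
$$\frac\mu2\big(\|Pw\|^2-\|Pu\|^2\big)\ge\mu\langle Pu,P(w-u)\rangle\ge-\frac{\beta_C}2\|P(w-u)\|,$$
and, since $\sum_{j>b}j^{-2}\le1/b$,
$$\frac\mu2\big(\|u_C\|^2-\|Pu\|^2\big)\le\frac{\beta_C^2}{8e^2\mu b}.$$
The summand for $C$ is therefore at least $\frac{\beta_C}2|w_{C,b}-u_{C,b}|-\frac{\beta_C^2}{8e^2\mu b}$. By (5), its expectation at $w=w^t$ is at least $\frac{\beta_C^2}{8e^2\mu b}$.

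Finally,
$$\sum_{t\le T}\frac1{\lceil t/L_C\rceil}\ge L_C\ln(1+T/L_C)\ge L_C\ln(1+\delta_{\min}T).$$
Summing over the cells gives
$$\mathbb ER_T\ge\frac{G^2V\ln(1+\delta_{\min}T)}{32e^2\mu}.$$
Apply (4), note that $768e^2<6000$, and fix the signs as before. ∎

### B.6 Proof of Theorems 4.8 and 4.9

**Uplink variance.** Condition on the past and on the gradients of round $t$. Given also the seeds, the estimates $\hat g_i^t$ are independent. Hence, for $i\ne j$,
$$\mathbb E\langle\hat g_i^t-g_i^t,\hat g_j^t-g_j^t\rangle=(\mathbb E\phi_i\phi_j-1)\langle g_i^t,g_j^t\rangle .$$
This is zero for learners in different groups. Within a group, Lemma 4.7 bounds it by $7G^2/\max\{\delta_i,\delta_j\}$. Each diagonal term is at most $24G^2/\delta_i$.

Thus $\hat g^t-g^t$ is a martingale difference sequence with second moments at most
$$\sigma^2:=24G^2\Lambda_\uparrow .$$
In particular, $\mathbb E\|\hat g^t\|^2\le G^2+\sigma^2\le24G^2\Lambda$.

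**Downlink error.** Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Split $h^{t+1}=\delta_0\sum_{k\le t}(1-\delta_0)^{t-k}\hat g^k$ into its gradient part and its noise part. Orthogonality of martingale differences gives
$$\|h^{t+1}\|_{L^2}\le H:=G+\sigma\sqrt{\delta_0}.$$
With $\rho=\sqrt{1-\delta_0}$, contractivity gives $\|e^{t+1}\|_{L^2}\le\rho(\|e^t\|_{L^2}+H)$. By induction,
$$\|e^t\|_{L^2}\le\frac{\rho H}{1-\rho}\le\frac{2H}{\delta_0}.$$
Summing the two server updates gives $\sum_{k<t}(\hat g^k-s^k)=h^t/\delta_0+e^t$.

Let $y^t=\Pi(x-\lambda^{-1}\sum_{k<t}\hat g^k)$. Since $\Pi$ is nonexpansive and $\sqrt{\Lambda_\uparrow/\delta_0}\le\Lambda/2$,
$$\mathbb E\|w^t-y^t\|\le\frac{3H}{\lambda\delta_0}=\frac{3G}\lambda\Big(\frac1{\delta_0}+\sqrt{\frac{24\Lambda_\uparrow}{\delta_0}}\Big)\le\frac{11G\Lambda}\lambda.\tag{6}$$

**Regret.** Decompose
$$
\begin{aligned}
\sum_t\langle g^t,w^t-u\rangle={}&\sum_t\langle\hat g^t,y^t-u\rangle+\sum_t\langle g^t,w^t-y^t\rangle\\
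&+\sum_t\langle g^t-\hat g^t,y^t-x\rangle+\Big\langle\sum_t(g^t-\hat g^t),\,x-u\Big\rangle .
\end{aligned}
$$
Lemma 3.8 bounds the first term, and (6) bounds the second. The third has mean zero. For fixed $u$, so does the fourth. This proves (2) with $A=35\Lambda G^2$, and Theorem 4.9 follows from (3).

If $u$ is the random best decision in hindsight, the fourth term has expectation at most $D\sigma\sqrt T$. With the stated $\lambda$,
$$\mathbb ER_T\le(\sqrt{70}+\sqrt{24})\,DG\sqrt{\Lambda T}\le14DG\sqrt{\Lambda T}.\qquad∎$$

### B.7 Proof of Theorem 5.1

Let $u$ minimize $f$ and let $A=35\Lambda G^2$. By unbiasedness and convexity, the left-hand side of (2) is at least $N(\mathbb Ef(\bar w)-f^\star)$, where $\bar w$ averages the $N$ decisions. This gives the first claim.

For the second, put $\Delta_k=\mathbb Ef(x_{k+1})-f^\star$. Strong convexity gives $\mathbb E\|x_k-u\|^2\le2\Delta_{k-1}/\mu$. Applying (2) to epoch $k$ yields
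$$\Delta_k\le\frac{\Delta_{k-1}}4+\frac{4A}{\mu2^k}.$$
Since $\Delta_{-1}\le G\|u\|\le2G^2/\mu$, induction gives $\Delta_k\le8A/(\mu2^k)$. The last complete epoch has $2^k>T/4$. ∎

## C Proof of Supporting Lemmas

### C.1 Proof of Lemma 4.1

Put $q^t=g^t-m^t$, $\eta=\delta/(4c)$ and $\hat z^t=z^t-\eta e^t$. By (1), $\hat z^1=x$ and $\hat z^{t+1}=\hat z^t-\eta q^t$. Expanding $\|\hat z^{t+1}-u\|^2$ and summing gives
$$\sum_t\langle q^t,\hat z^t-u\rangle\le\frac{\|u-x\|^2}{2\eta}+\frac\eta2\sum_t\|q^t\|^2 .$$
Next, $w^t-\hat z^t=m^t/c+\eta e^t$, and
$$2\langle q^t,m^t\rangle=\|g^t\|^2-\|m^t\|^2-\|q^t\|^2 .$$
Together these prove the claimed inequality with
$$Z=\eta\sum_t\langle q^t,e^t\rangle+\frac\eta2\Big(1-\frac4\delta\Big)\sum_t\|q^t\|^2 .$$

It remains to bound $\mathbb EZ$. For a random sequence $a$, write $|a|=(\mathbb E\sum_{t\le N}\|a^t\|^2)^{1/2}$, and let $\rho=\sqrt{1-\delta}$. Contractivity and $e^1=0$ give $|e|\le\rho|e+q|$, so $|e|\le\frac\rho{1-\rho}|q|$. By Cauchy–Schwarz,
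$$\mathbb EZ\le\frac\eta2\Big(\frac{1+\rho}{1-\rho}-\frac4\delta\Big)|q|^2=\frac\eta{2\delta}\big((1+\rho)^2-4\big)|q|^2\le0 .\qquad∎$$

### C.2 Proof of Lemma 4.7

**Two statistics.** Let $Y$ be uniform on the unit sphere. For a fixed seed $\omega$, define
$$\theta(\omega)=\Pr_Y[\mathcal C(Y;\omega)\ne0],\qquad\gamma(\omega)=\mathbb E_Y\cos^2\angle\big(Y,\mathcal C(Y;\omega)\big),$$
where the cosine is taken to be $0$ for a zero output. Let $\bar\theta$ and $\bar\gamma$ be their means over $\omega$.

The squared distance from $Y$ to any multiple of $\mathcal C(Y;\omega)$ is at least $1-\cos^2\angle(Y,\mathcal C(Y;\omega))$. Contractivity therefore gives
$$\delta\le\bar\gamma\le\bar\theta .$$
It also gives $\mathcal C(0;\omega)=0$ almost surely.

**Common first step.** The sender draws a unit vector $x$ with $\mathbb Ex=g/G$. For $g\ne0$, it takes $x=\pm g/\|g\|$ with probabilities $(1\pm\|g\|/G)/2$. For $g=0$, it takes a fixed unit vector with a random sign. Let $U$ be a public Haar-distributed orthogonal matrix.

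**Case 1: $\bar\theta\ge\delta d/4$.** We use a half-space estimator, in the manner of Duchi et al. (2018). Let $\xi\sim N(0,I_d)$ be public. The sender inputs $Ux$ if $\langle\xi,x\rangle>0$, and inputs $0$ otherwise. The receiver sets
$$\hat g=\frac{\sqrt{2\pi}\,G}{\bar\theta}\,\xi\,\mathbf 1\{\text{output}\ne0\}.$$
Given $x$, we have
$$\mathbb E\big[\xi\mathbf 1\{\langle\xi,x\rangle>0\}\big]=\frac x{\sqrt{2\pi}},\qquad\mathbb E\big[\|\xi\|^2\mathbf 1\{\langle\xi,x\rangle>0\}\big]=\frac d2 .$$
Moreover, $Ux$ is uniform on the sphere and independent of $\xi$. So the gain is $\phi=\theta(\omega)/\bar\theta\in[0,1/\delta]$, which has mean one, and
$$\mathbb E\|\hat g\|^2=\pi G^2d/\bar\theta\le4\pi G^2/\delta .$$

**Case 2: $\bar\theta<\delta d/4$.** Here $d>4$. Let $p$ be the first basis vector multiplied by a public random sign. Set $y=(x+p)/\|x+p\|$. If $x=-p$, let $y$ instead be a unit vector orthogonal to $p$. In both situations,
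$$y\langle y,p\rangle=(x+p)/2.\tag{7}$$
The sender inputs $Uy$. The receiver normalizes $U^\top\mathcal C(Uy;\omega)$ to a unit vector $a$, with $a=0$ for a zero output.

Fix $\omega$, $x$ and $p$. Replacing $U$ by $UQ$, for an orthogonal $Q$ that fixes $y$, preserves the law of $U$ and maps $a$ to $Q^\top a$. The law of $a$ is thus invariant under all such $Q$. Since $\mathbb E\langle a,y\rangle^2=\gamma(\omega)$ and $\mathbb E\|a\|^2=\theta(\omega)$,
$$\mathbb E[aa^\top\mid\omega,x,p]=\gamma\,yy^\top+\nu\,(I-yy^\top),\qquad\nu=\frac{\theta-\gamma}{d-1}\in[0,1].\tag{8}$$

Let $\kappa=\gamma-\nu$ and $\bar\kappa=\mathbb E\kappa$. The case assumption gives $\mathbb E\nu\le\bar\theta/(d-1)\le\delta/2\le\bar\gamma/2$. Consequently,
$$\bar\kappa\ge\bar\gamma/2,\qquad\mathbb E|\kappa|\le\mathbb E(\gamma+\nu)\le3\bar\gamma/2,\qquad|\kappa|\le1 .$$

The receiver sets
$$\hat g=\frac{2G}{\bar\kappa}\,a\langle a,p\rangle .$$
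By (7) and (8),
$$\mathbb E[a\langle a,p\rangle\mid\omega,x,p]=\kappa(x+p)/2+\nu p .$$
Averaging over $p$ and $x$ shows that the gain is $\phi=\kappa/\bar\kappa$. It satisfies $\mathbb E\phi=1$, $\mathbb E|\phi|\le3$ and $|\phi|\le2/\delta$.

Finally, (8) gives $\mathbb E\langle a,p\rangle^2\le\mathbb E(\gamma+\nu)\le3\bar\gamma/2$. Therefore
$$\mathbb E\|\hat g\|^2\le\frac{4G^2\cdot3\bar\gamma/2}{(\bar\gamma/2)^2}=\frac{24G^2}{\bar\gamma}\le\frac{24G^2}\delta .\qquad∎$$
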